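# Sharp rates and a logarithmic threshold for the general inertial Mann–Halpern algorithm with constant inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gebregiorgis and Kumam proved strong convergence of the general inertial Mann–Halpern algorithm under a condition on its iterates. For constant nonzero inertia the condition reads $\|x_n-x_{n-1}\|=o(\gamma_n)$, where $\gamma_n$ is the weight of the anchor. We ask when it holds automatically. We consider $k$-strict pseudo-contractive mappings on Hilbert spaces, constant parameters satisfying two explicit inequalities, and weights $\gamma_n\to0$ whose reciprocals have bounded and eventually monotone differences. In this setting the condition holds for all mappings with a fixed point and all data if and only if $n\gamma_n\ge 1-\Omega-O(1/\log n)$, where $\Omega$ is an average of the two inertial parameters. We derive this from the exact order of the worst-case residual, which we find for all such weights. For $\gamma_n=a/(n+b)$ with $a<1-\Omega$, the order is $n^{-(1+\alpha)/2}$, where $\alpha=a/(1-\Omega)$.

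**Keywords:** Mann–Halpern algorithm; Inertia; Rate of asymptotic regularity; Worst-case residual; $k$-strict pseudo-contractive mapping

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $k\in[0,1)$. A mapping $S:\mathcal H\to\mathcal H$ is called $k$-strict pseudo-contractive if

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\qquad(x,y\in\mathcal H).$$

The case $k=0$ gives the nonexpansive mappings. We write $\operatorname{Fix}(S)$ for the set of fixed points of $S$.

Two classical methods for finding a fixed point are due to Mann [13] and Halpern [9]. Maingé [12] added an inertial term to the first, and Dong et al. [7] allowed two different inertial parameters. Gebregiorgis and Kumam [8] combined the latter method with an anchor $v$ and obtained the general inertial Mann–Halpern algorithm

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=x_n+\phi_n(x_n-x_{n-1}),\\ w_n=(1-\psi_n)y_n+\psi_nSz_n,\\ x_{n+1}=\gamma_nv+(1-\gamma_n)w_n.\end{cases}\tag{1}$$

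For nonexpansive $S$ they proved that $x_n\to P_{\operatorname{Fix}(S)}v$, under standard assumptions on $\gamma_n$ and $\psi_n$ together with

(H2) $\displaystyle\lim_{n\to\infty}\frac{\theta_n}{\gamma_n}\|x_n-x_{n-1}\|=\lim_{n\to\infty}\frac{\phi_n}{\gamma_n}\|x_n-x_{n-1}\|=0$.

A condition of this type also appears in [17]. It is usually enforced by reducing the inertia during the computation. In the examples of [8], however, the inertial parameters are constant. Then (H2) is a statement about the speed of the iterates, which may be true or false. This suggests the following question.

*For which weights $\gamma_n$ does (1), with constant inertia, satisfy (H2) for every mapping, and how fast is the algorithm for the other weights?*

From now on $\theta_n=\theta\in[0,1)$, $\phi_n=\phi\in[0,1)$ and $\psi_n=\psi\in(0,1)$. We put $\Omega=(1-\psi)\theta+\psi\phi$ and use the following conditions:

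(C1) $\psi(1+2\phi)<(1-k)(1+\Omega)$ and $\psi\,[1+\Omega-2\phi(1-\Omega)]<(1-k)(1-\Omega)^2$;

(C2) $\{\gamma_n\}\subset(0,1)$, $\gamma_n\to0$, and $\{1/\gamma_{n+1}-1/\gamma_n\}$ is bounded and eventually monotone.

For given $k,\theta,\phi$, condition (C1) holds for all small $\psi$. For $k=0$, its second inequality is the condition of Cortild and Peypouquet [5] for the algorithm without anchor. Condition (C2) covers the weights $a/(n+b)^p$ with $0<p\le1$ and their usual logarithmic perturbations of order at least $1/n$. Define

$$\beta_n=\frac{\gamma_n}{(1-\Omega)(1-\gamma_n)},\qquad \Gamma_n=\prod_{j<n}(1+\beta_j),\qquad \rho_n=\max\Big\{\gamma_n,\ \frac{\Gamma_{\lceil\sqrt n\,\rceil}}{\sqrt n\,\Gamma_n}\Big\}.\tag{2}$$

Under (C1) and (C2), we prove that $\|x_n-x_{n-1}\|=o(\rho_n)$ and that the worst-case value of $\|x_n-Sx_n\|$ has exact order $\rho_n$. It follows that, for $(\theta,\phi)\ne(0,0)$, condition (H2) is automatic if and only if

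$$\sup_{n\ge2}\,(1-\Omega-n\gamma_n)\log n<\infty.\tag{3}$$

Thus the weights may fall below the critical value $(1-\Omega)/n$, but only by $O(1/(n\log n))$.

The closest earlier results concern the case without inertia. Sabach and Shtern [15] and Lieder [11] obtained residuals $O(1/n)$ for Halpern's algorithm with particular weights; see also [4, 10]. For weights of order $a/n$, Suh et al. [16] proved the bound $O(n^{-\min\{a,1\}})$ and showed that it is tight for the continuous-time model with a monotone operator. Boţ and Nguyen [3] treated general weights and also averaged mappings. Estimates of the form $\|x_{n+1}-x_n\|=o(\gamma_n)$ for weights that decay more slowly than $1/n$ are familiar from hierarchical fixed point problems [14].

When $\theta=\phi=0$ and $a<1$, our theorem improves $O(n^{-a})$ to the optimal $o(n^{-(1+a)/2})$ for averaged mappings. This rate joins the $o(n^{-1/2})$ rate of the Mann algorithm [6] to the Halpern rate. To the best of our knowledge, the formula for $\rho_n$ and the criterion (3) are new even without inertia.

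Our proof starts from an energy estimate of the kind used in [3, 16] for the velocity. We apply it to $x_{n+\tau}-x_n$ with a lag $\tau$ of order $\sqrt n$. The idea of comparing long and short lags for averaged mappings goes back to Baillon et al. [1].

Section 2 collects the lemmas. The rate is proved in Sect. 3. In Sect. 4 we show that it is optimal, derive the criterion (3) and give examples. Section 5 concludes the paper.

## 2 Preliminaries

We use the following notation:

1. $A=I-S$ and $d_n=x_n-x_{n-1}$;
2. $c$ and $C$ are positive constants that may change from line to line;
3. $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$.

The definition of a $k$-strict pseudo-contractive mapping is equivalent to

$$2\langle Ax-Ay,x-y\rangle\ge(1-k)\|Ax-Ay\|^2.\tag{4}$$

Hence $A$ is $\frac2{1-k}$-Lipschitz, and $I-(1-k)A$ is nonexpansive with the same fixed points as $S$. Since $w_n=x_n+\Omega d_n-\psi Az_n$ and $v-x_{n+1}=(1-\gamma_n)(v-w_n)$, algorithm (1) can be written as

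$$d_{n+1}=\Omega d_n-\psi A(x_n+\phi d_n)+(1-\Omega)\beta_n(v-x_{n+1}).\tag{5}$$

**Lemma 1** [18] *Let $s_n\ge0$, $t_n>0$, $t_n\to0$ and $\sum t_n=\infty$. If $(1+t_n)s_{n+1}\le s_n+t_nr_n$ for all large $n$ and $\limsup r_n\le0$, then $s_n\to0$.*

**Lemma 2** [2] *Let $T:\mathcal H\to\mathcal H$ be nonexpansive. If $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $u\in\operatorname{Fix}(T)$.*

To describe the weights, put

$$h_n=1/\beta_n,\qquad \Delta_n=h_{n+1}-h_n,\qquad \omega_n=\beta_n\Gamma_n=\Gamma_{n+1}-\Gamma_n.$$

**Lemma 3** *Assume (C2). Then $\Delta_n\to\ell\in[0,\infty)$ and $\sum\beta_n=\infty$. From some index $n_0$ on, $\{\beta_n\}$ is decreasing and $\{\Delta_n\}$, $\{\omega_n\}$ are monotone. Moreover:*

1. *If $\{\omega_n\}$ is eventually nondecreasing, which is the case when $\ell<1$, then $\rho_n\asymp\gamma_n$.*
2. *If $\ell\ge1$, then $\beta_n\asymp1/n$, $\Gamma_n\asymp n\omega_n$, $\Gamma_n\ge cn^c$, and*
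$$\Gamma_n\rho_n\asymp R_n:=\max\{\omega_n,\omega_{\lceil\sqrt n\,\rceil}\}.$$
*For each fixed $K$, we have $\Gamma_m\asymp\Gamma_n$ and $\omega_m\asymp\omega_n$ whenever $n\le m\le Kn$.*
3. *$\rho_n=O(\gamma_n)$ if and only if (3) holds.*

*Proof* We have $h_n=(1-\Omega)(1/\gamma_n-1)\to\infty$. So $\{\Delta_n\}$ is bounded, eventually monotone and eventually positive, and $h_n/n\to\ell$. The identity

$$\frac{\omega_{n+1}}{\omega_n}=\frac{h_n+1}{h_{n+1}}=1+(1-\Delta_n)\beta_{n+1}\tag{6}$$

shows that $\{\omega_n\}$ is eventually monotone. Write $m_n=\lceil\sqrt n\,\rceil$.

In case 1, $\Gamma_{m_n}=1+\sum_{j<m_n}\omega_j\le C\sqrt n\,\omega_n$, which gives $\rho_n\le C\gamma_n$. In case 2, all assertions follow from $n\beta_n\to1/\ell$ and $\Gamma_n=\omega_n/\beta_n$.

For part 3, put $\delta_n=\Delta_n-1$. Then

$$1-\Omega-n\gamma_n=(1-\Omega)\frac{h_n+1-\Omega-n}{h_n+1-\Omega},\qquad h_n-n=h_0+\sum_{j<n}\delta_j.$$

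If $\delta_n\le0$ eventually, then (3) holds, and $\rho_n=O(\gamma_n)$ by part 1. Otherwise $\ell\ge1$ and $\delta_n>0$ eventually. By part 2, $\rho_n=O(\gamma_n)$ then means that $\omega_{m_n}/\omega_n$ is bounded. By (6), for large $n$,

$$\log\frac{\omega_{m_n}}{\omega_n}\asymp\sum_{j=m_n}^{n-1}\frac{\delta_j}{j}.$$

If $\ell>1$, this sum is unbounded and (3) fails.

If $\ell=1$, then $\delta_n$ eventually decreases to $0$. The sum lies between $c\,\delta_n\log n$ and $C\delta_{m_n}\log m_n$, so it is bounded if and only if $\delta_n=O(1/\log n)$. Condition (3) says that $\sum_{j<n}\delta_j\le Cn/\log n$. By monotonicity, this too is equivalent to $\delta_n=O(1/\log n)$. □

In view of (5), we call $(x,d)\mapsto(x^+,d^+)$ a *step with weight* $\beta\ge0$ if

$$x^+=x+d^+,\qquad d^+=\Omega d-\psi A(x+\phi d)+(1-\Omega)\beta(v-x^+).$$

**Lemma 4** *Assume (C1) and put $\sigma=\Omega/(1-\Omega)$. There are $\kappa,\eta,C_0>0$, depending only on $k,\theta,\phi,\psi$, such that*

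$$V(x,d)=\|x+\sigma d\|^2+\kappa\|d\|^2$$

*has the following property. For any two steps $(x,d)\mapsto(x^+,d^+)$ and $(\tilde x,\tilde d)\mapsto(\tilde x^+,\tilde d^+)$ with weights $\beta\ge\tilde\beta\ge0$,*

$$\begin{aligned}&\big[(1+\beta)(1+\tilde\beta)-C_0\beta^2\big]V(x^+-\tilde x^+,d^+-\tilde d^+)+\eta\|d^+-\tilde d^+\|^2\\ &\quad\le V(x-\tilde x,d-\tilde d)+(\beta-\tilde\beta)\big(\|v-\tilde x^+\|^2-\|v-x^+\|^2\big)+C_0(\beta-\tilde\beta)^2\|v-\tilde x^+\|^2.\end{aligned}\tag{7}$$

*Proof* Let $X=x-\tilde x$, $Y=d-\tilde d$ and $P=X+\sigma Y$, and define $X^+,Y^+,P^+$ in the same way. Put

$$b=\frac{\psi}{1-\Omega}\big(A(x+\phi d)-A(\tilde x+\phi\tilde d)\big),\qquad f=\beta(v-x^+)-\tilde\beta(v-\tilde x^+),$$

and $\hat Y=\Omega Y-(1-\Omega)b$. Then

$$P^+=P-b+f,\qquad Y^+=\hat Y+(1-\Omega)f.$$

Let $L=(1-k)(1-\Omega)/\psi$ and $\mu=\sigma-\phi$. By (4), $2\langle b,P-\mu Y\rangle\ge L\|b\|^2$. Hence

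$$\|P-b\|^2\le\|P\|^2-(L-1)\|b\|^2-2\mu\langle b,Y\rangle.$$

Substituting $b=\sigma Y-(1+\sigma)\hat Y$ and expanding, we find

$$(L-1)\|b\|^2+2\mu\langle b,Y\rangle=\kappa\big(\|\hat Y\|^2-\|Y\|^2\big)+c_1\|\hat Y+Y\|^2+c_2\|\hat Y-Y\|^2,$$

where

$$c_1=\frac{L-1-2\mu}{4},\qquad c_2=\frac{(1+2\sigma)\big[(L-1)(1+2\sigma)+2\mu\big]}{4},\qquad \kappa=\frac{L-1}{2}+\sigma(L-1-\mu).$$

The two inequalities in (C1) say precisely that $c_2>0$ and $c_1>0$. Adding $L-1-2\mu>0$ and $(L-1)(1+2\sigma)+2\mu>0$ gives $L>1$. Therefore $L-1-\mu>0$ and $\kappa>0$. With $\eta=\min\{c_1,c_2\}$, we obtain

$$\|P-b\|^2+(\kappa+2\eta)\|\hat Y\|^2\le V(X,Y).$$

Write $V^+=V(X^+,Y^+)$. Applying $\|u+e\|^2\le\|u\|^2+2\langle e,u+e\rangle$ to $P^+$ and $Y^+$, we get

$$V^++2\eta\|Y^+\|^2\le V(X,Y)+2\langle f,X^+\rangle+C\|f\|\|Y^+\|.\tag{8}$$

Direct computation gives $f=-\beta X^++(\beta-\tilde\beta)(v-\tilde x^+)$ and

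$$2\langle f,X^+\rangle=-(\beta+\tilde\beta)\|X^+\|^2+(\beta-\tilde\beta)\big(\|v-\tilde x^+\|^2-\|v-x^+\|^2\big).$$

Since $V^+\asymp\|X^+\|^2+\|Y^+\|^2$ and $V^+-\|X^+\|^2\le C\sqrt{V^+}\,\|Y^+\|$, Young's inequality yields

$$\begin{aligned}C\|f\|\|Y^+\|&\le\tfrac\eta2\|Y^+\|^2+C\beta^2V^++C(\beta-\tilde\beta)^2\|v-\tilde x^+\|^2,\\ -(\beta+\tilde\beta)\|X^+\|^2&\le-(\beta+\tilde\beta)V^++\tfrac\eta2\|Y^+\|^2+C\beta^2V^+.\end{aligned}$$

Substituting these relations into (8) and using $\beta\tilde\beta\le\beta^2$, we obtain (7). □

## 3 Rate of the general inertial Mann–Halpern algorithm

In this section we bound the increments and the residuals. No condition is imposed on the iterates.

**Theorem 1** *Let $S:\mathcal H\to\mathcal H$ be a $k$-strict pseudo-contractive mapping with a fixed point. Let $v,x_{-1},x_0\in\mathcal H$ and $q=P_{\operatorname{Fix}(S)}v$. Suppose that $\{x_n\}$ is generated by (1) with constant $\theta,\phi,\psi$, and that (C1) and (C2) hold. Then $x_n\to q$ and*

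$$\|x_n-x_{n-1}\|=o(\rho_n),\qquad \Big\|x_n-Sx_n-\frac{\gamma_n}{\psi}(v-q)\Big\|=o(\rho_n).\tag{9}$$

*Proof* Enlarge $n_0$ so that $\beta_n\le1$ and $C_0\beta_n\le\frac12$ for $n\ge n_0$. Put

$$g_n=\|v-x_n\|^2-\|v-q\|^2,\qquad D(n,m)=V(x_m-x_n,d_m-d_n),\qquad D_n=D(n,n+1).$$

Note that $D_n\asymp\|d_n\|^2+\|d_{n+1}\|^2$.

*Step 1: strong convergence.* The map $(q,0)\mapsto(q,0)$ is a step with weight $0$. So, for $V_n=V(x_n-q,d_n)$ and $n\ge n_0$, Lemma 4 gives

$$\Big(1+\frac{\beta_n}2\Big)V_{n+1}\le V_n+\beta_n\big(C_0\beta_n\|v-q\|^2-g_{n+1}\big).\tag{10}$$

Since $-g_{n+1}\le\|v-q\|^2$, it follows that $V_{n+1}\le\max\{V_n,3\|v-q\|^2\}$. The first $n_0$ steps are controlled by the Lipschitz constant of $A$. Therefore

$$\sup_n\|x_n-q\|\le C\max\{\|v-q\|,\|x_{-1}-q\|,\|x_0-q\|\},\tag{11}$$

where $C$ depends only on $k,\theta,\phi,\psi$ and $\{\gamma_n\}$.

Next, apply Lemma 4 to the $n$th and $m$th steps, where $m>n\ge n_0$. This gives

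$$\begin{aligned}&\big[(1+\beta_n)(1+\beta_m)-C_0\beta_n^2\big]D(n+1,m+1)+\eta\|d_{m+1}-d_{n+1}\|^2\\ &\quad\le D(n,m)+(\beta_n-\beta_m)(g_{m+1}-g_{n+1})+C(\beta_n-\beta_m)^2.\end{aligned}\tag{12}$$

Take $m=n+1$. As $\beta_n-\beta_{n+1}=\Delta_n\beta_n\beta_{n+1}$, we get $(1+\beta_n/2)D_{n+1}\le D_n+C\beta_n^2$. By Lemma 1, $d_n\to0$, and then (5) shows that $Ax_n\to0$.

By Lemma 2, applied to $I-(1-k)A$, every weak cluster point of $\{x_n\}$ lies in $\operatorname{Fix}(S)$. Weak lower semicontinuity of the norm gives $\liminf g_n\ge0$. Now (10) and Lemma 1 imply $V_n\to0$. Thus $x_n\to q$ and $g_n\to0$.

*Step 2: the increments when $\ell<1$.* Put $u_n=h_nh_{n+1}D_n$. Multiplying (12), with $m=n+1$, by $h_nh_{n+1}$, we get

$$(1+t_n)u_{n+1}\le u_n+\Delta_n(g_{n+2}-g_{n+1})+C\beta_n^2,$$

where, by (6),

$$1+t_n=\frac{(h_n+1)(h_{n+1}+1)-C_0h_{n+1}/h_n}{h_{n+1}h_{n+2}}=1+\big(2(1-\ell)+o(1)\big)\beta_n.$$

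The series $e_n=\sum_{j\ge n}\Delta_j(g_{j+2}-g_{j+1})$ converges by Abel's test, so $e_n\to0$. The last inequality becomes

$$(1+t_n)(u_{n+1}+e_{n+1})\le u_n+e_n+t_ne_{n+1}+C\beta_n^2.$$

Lemma 1, applied to $\max\{u_n+e_n,0\}$, yields $u_n\to0$. Hence $\|d_n\|=o(\gamma_n)$.

*Step 3: an estimate for every lag when $\ell\ge1$.* Let $\varepsilon_N=\sup_{j>N}|g_j|+1/N$, which decreases to $0$. We claim that, for all $\tau\ge1$ and $M\ge N\ge\max\{\tau,n_0\}$,

$$\begin{aligned}&\Gamma_M^2D(M,M+\tau)+\sum_{n=N}^{M-1}\Gamma_n^2\|d_{n+\tau+1}-d_{n+1}\|^2\\ &\quad\le C\Big[\Gamma_N^2D(N,N+\tau)+\tau^2\varepsilon_N\max\{\omega_N,\omega_M\}^2\Big],\end{aligned}\tag{13}$$

with $C$ independent of $\tau$, $N$ and $M$.

Since $\sum\beta_n^2<\infty$, the products $\pi_n=\prod_{j=n_0}^{n-1}(1-C_0\beta_j^2)$ decrease to a positive limit. Define

$$E_n=\pi_n\Gamma_n\Gamma_{n+\tau}D(n,n+\tau),\qquad W_n=\pi_n\omega_n\omega_{n+\tau}(h_{n+\tau}-h_n),\qquad G_n=\sum_{i=1}^\tau g_{n+i}.$$

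Multiplying (12), with $m=n+\tau$, by $\pi_n\Gamma_n\Gamma_{n+\tau}$, we obtain

$$E_{n+1}+c\,\Gamma_n^2\|d_{n+\tau+1}-d_{n+1}\|^2\le E_n+W_n(G_{n+1}-G_n)+CW_n(\beta_n-\beta_{n+\tau}).\tag{14}$$

Let $\bar\omega=\max\{\omega_N,\omega_M\}$. On $N\le n\le M$, the sequence $W_n$ is a product of four positive monotone sequences. They are bounded by $1$, $\bar\omega$, $C\bar\omega$ and $C\tau$, respectively. So both the maximum and the total variation of $W_n$ on this range are at most $C\tau\bar\omega^2$. As $|G_n|\le\tau\varepsilon_N$, summation by parts gives

$$\Big|\sum_{n=N}^{M-1}W_n(G_{n+1}-G_n)\Big|\le C\tau^2\bar\omega^2\varepsilon_N.$$

Also $\beta_n-\beta_{n+\tau}\le C\tau/n^2$, so the last terms in (14) sum to at most $C\tau^2\bar\omega^2/N$. Summing (14) and using $\Gamma_{n+\tau}\asymp\Gamma_n$ for $n\ge\tau$, we get (13).

*Step 4: the increments when $\ell\ge1$.* We use (13) twice. First take $N=\tau\ge n_0$. We have $\Gamma_\tau\asymp\tau\omega_\tau$, and $D(\tau,2\tau)\to0$ by Step 1. Hence there are $\varepsilon'_\tau\to0$ such that

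$$\Gamma_j^2\|x_{j+\tau}-x_j\|^2\le\varepsilon'_\tau\,\tau^2\max\{\omega_\tau,\omega_j\}^2\qquad(j\ge\tau).\tag{15}$$

Next take $\tau=1$ and put $U_n=\Gamma_n^2D_n$. For $n_0\le N\le j\le n\le3N$,

$$U_n\le C(U_j+\varepsilon_N\omega_N^2),\qquad \sum_{i=N}^{3N-1}\Gamma_i^2\|d_{i+2}-d_{i+1}\|^2\le C(U_N+\varepsilon_N\omega_N^2).\tag{16}$$

The vector $(x_{j+\tau}-x_j)/\tau$ is the mean of $d_{j+1},\dots,d_{j+\tau}$. By the Cauchy–Schwarz inequality,

$$\|d_{j+1}\|^2\le\frac{2}{\tau^2}\|x_{j+\tau}-x_j\|^2+2\tau\sum_{i=j}^{j+\tau-2}\|d_{i+2}-d_{i+1}\|^2.\tag{17}$$

Fix $\epsilon\in(0,1)$ and let $\tau=\lceil\epsilon\sqrt N\,\rceil$. Multiply (17) by $\Gamma_j^2$ and sum over $N\le j\le2N$. Each index $i$ occurs at most $\tau$ times. By Lemma 3, $\max\{\omega_\tau,\omega_j\}\le C_\epsilon R_N$. So (15) and (16) give

$$\frac1N\sum_{j=N+1}^{2N}U_j\le C\frac{\tau^2}{N}U_N+o(R_N^2)\qquad(N\to\infty),$$

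where $C$ does not depend on $\epsilon$.

Now let $N=\lfloor n/2\rfloor$ and average the first inequality of (16) over $N<j\le2N$. Since $R_N\asymp R_n$, we obtain

$$\frac{U_n}{R_n^2}\le C_1\epsilon^2\,\frac{U_{\lfloor n/2\rfloor}}{R_{\lfloor n/2\rfloor}^2}+o(1),$$

with $C_1$ independent of $\epsilon$. Choose $\epsilon$ so that $C_1\epsilon^2\le\frac12$. By induction, $U_n/R_n^2$ is bounded. Its upper limit is at most half of itself, and so equals $0$. Thus $\|d_n\|=o(R_n/\Gamma_n)=o(\rho_n)$.

*Step 5: the residual.* By (5), the Lipschitz continuity of $A$ and Step 1,

$$\psi Ax_n=\gamma_n(v-q)+o(\gamma_n)+O(\|d_n\|+\|d_{n+1}\|).\tag{18}$$

Since $\gamma_n\le\rho_n$ and $\rho_{n+1}\asymp\rho_n$, the second relation in (9) follows from the first. □

## 4 Optimality of the rate and the condition (H2)

Fix $k,\theta,\phi,\psi$ and $\{\gamma_n\}$. Let $\mathcal R_n$ be the supremum of $\|x_n-Sx_n\|$ over all Hilbert spaces, all $k$-strict pseudo-contractive mappings with $S0=0$, and all $v,x_{-1},x_0$ in the closed unit ball. It is finite because $A$ is $\frac2{1-k}$-Lipschitz.

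**Theorem 2** *Suppose that (C1) and (C2) hold. Then:*

1. *There are $c,C>0$ such that $c\rho_n\le\mathcal R_n\le C\rho_n$ for all large $n$. The lower bound is attained by linear nonexpansive mappings of the plane with $x_{-1}=x_0=v$.*
2. *If $t_n>0$ and $\liminf t_n/\rho_n=0$, then there are a linear nonexpansive mapping $S$ on $\ell^2$ and a point $x_{-1}=x_0=v$ such that $\limsup\|x_n-Sx_n\|/t_n=\infty$.*

*Proof* *Step 1: the upper bound.* Suppose that $\mathcal R_n/\rho_n$ is unbounded. Choose $n_1<n_2<\cdots$ and admissible mappings $S_i$, with data, whose residual at time $n_i$ is at least $4^i\rho_{n_i}$. Replace $S_i$ by $x\mapsto2^{-i}S_i(2^ix)$ and multiply its data by $2^{-i}$.

The direct sum of these mappings is $k$-strict pseudo-contractive on the Hilbert sum and fixes $0$. Algorithm (1) acts on it componentwise. Its residual at time $n_i$ is at least $2^i\rho_{n_i}$, which contradicts Theorem 1.

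*Step 2: a reduction.* Identify the plane with $\mathbb C$ and take $x_{-1}=x_0=v=1$. For $S=0$, Theorem 1 gives $|x_n-Sx_n|=\gamma_n/\psi+o(\rho_n)$. For any fixed $K$, this proves the lower bound at all large $n$ with $\rho_n\le K\gamma_n$.

By Lemma 3, we may therefore assume that $\{\omega_n\}$ is eventually nonincreasing. Then $\{\omega_n\}$ is bounded, $\ell\ge1$ and $\gamma_n\asymp1/n$. Put $m=\lceil\sqrt n\,\rceil$. We shall find a family of planar mappings for which the supremum $M_n$ of the $n$th residuals satisfies

$$M_n\ge c\,\frac{\Gamma_m}{\sqrt n\,\Gamma_n}-\frac Cn\tag{19}$$

for large $n$. If $K$ is large enough, this gives $M_n\ge c\rho_n/2$ whenever $\rho_n>K\gamma_n$, and the lower bound follows.

*Step 3: a family of planar mappings.* For $B>0$ and real $\xi$ near $0$, put

$$r=e^{-i\xi-B\xi^2},\qquad \lambda=\frac{(1-r)(r-\Omega)}{\psi\,[(1+\phi)r-\phi]}.$$

Taylor expansion gives

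$$\psi\lambda=(1-\Omega)i\xi+\Big[(1-\Omega)\Big(B-\frac12-\phi\Big)+1\Big]\xi^2+O(|\xi|^3).$$

Fix $B$ large and then $\xi_0>0$ small. For $0<|\xi|\le\xi_0$ we then have $2\operatorname{Re}\lambda\ge|\lambda|^2$ and $|\lambda|\asymp|\xi|$. Thus $Sx=(1-\lambda)x$ is nonexpansive, with $q=0$ and residual $|\lambda x_n|$. All constants below are independent of $\xi$ and $n$.

By (11), $|x_n|\le C$. Then (5) gives $|d_{n+1}|\le\Omega|d_n|+C(|\xi|+\beta_n)$. Since $d_0=0$ and $\beta_n\asymp1/(n+1)$, it follows that

$$|d_n|\le C(|\xi|+\beta_n).\tag{20}$$

By the choice of $\lambda$, equation (5) reads

$$x_{n+1}-(r+s)x_n+rs\,x_{n-1}=(1-\Omega)\beta_n(1-x_{n+1}),\qquad s=\frac{\Omega-\psi\phi\lambda}{r}=\Omega+O(|\xi|).$$

Decrease $\xi_0$ so that $|1-s|\ge(1-\Omega)/2$, and put

$$p_n=\frac{x_n-sx_{n-1}}{1-s}=x_n+\frac{s}{1-s}\,d_n.$$

Then $p_0=1$ and $p_{n+1}-rp_n=\frac{1-\Omega}{1-s}\beta_n(1-x_{n+1})$. Using (20), we can write this as

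$$(1+\beta_n)p_{n+1}=rp_n+\beta_n(1+e_n),\qquad |e_n|\le C(|\xi|+\beta_n).$$

Consequently,

$$\Gamma_np_n=r^n+\sum_{j<n}\omega_jr^{n-1-j}(1+e_j).$$

Define $Q(\xi)=\sum_{j<n}\omega_jr^{n-1-j}$ for all real $\xi$. We have $|r|\le1$, $\sum_{j<n}\omega_j\le\Gamma_n$ and $\sum_{j<n}\omega_j\beta_j\le C\log n$. Together with (20), this gives

$$|\Gamma_nx_n-Q(\xi)|\le C\big(|\xi|\Gamma_n+\log n\big)\qquad(0<|\xi|\le\xi_0,\ n\ge2).\tag{21}$$

*Step 4: proof of (19).* Consider

$$J=\int_{\mathbb R}\xi\,Q(\xi)\,e^{i(n-1+\sqrt n)\xi-Bn\xi^2}\,d\xi.$$

With $b_j=B(2n-1-j)\in[Bn,2Bn]$, evaluation of the Gaussian integrals gives

$$J=\frac{i\sqrt\pi}{2}\sum_{j<n}\omega_j\,\frac{j+\sqrt n}{b_j^{3/2}}\exp\Big(-\frac{(j+\sqrt n)^2}{4b_j}\Big).$$

Every term of this sum is positive. Keeping those with $j<m$, we get $|J|\ge c(\Gamma_m-1)/n$.

On the other hand, (21) shows that

$$|\xi Q(\xi)|\le C\big(\Gamma_nM_n+\xi^2\Gamma_n+|\xi|\log n\big)\qquad(|\xi|\le\xi_0),$$

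while $|Q(\xi)|\le\Gamma_n\le Cn$ for all $\xi$. Therefore

$$|J|\le C\Big(\frac{\Gamma_nM_n}{\sqrt n}+\frac{\Gamma_n}{n^{3/2}}+\frac{\log n}{n}+e^{-Bn\xi_0^2}\Big).$$

By Lemma 3, $\log n=o(\Gamma_m)$. Comparing the two bounds for $|J|$, we obtain (19). This proves part 1.

*Step 5: a single mapping.* Choose $n_1<n_2<\cdots$ with $\rho_{n_i}\ge4^it_{n_i}$. By part 1, there are planar linear nonexpansive mappings $S_i$ whose residual at time $n_i$, for the data $1$, is at least $c\rho_{n_i}$. Take $S=\bigoplus_iS_i$ and $x_{-1}=x_0=v=(2^{-i})_{i\ge1}$. The residual at time $n_i$ is then at least $c\,2^it_{n_i}$. □

We can now answer the question of Sect. 1.

**Theorem 3** *Suppose that (C1) and (C2) hold. The following are equivalent:*

(a) *$\|x_n-x_{n-1}\|/\gamma_n\to0$ for every $k$-strict pseudo-contractive mapping $S$ with a fixed point, on any Hilbert space, and all $v,x_{-1},x_0$;*

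(b) *$(x_n-Sx_n)/\gamma_n\to(v-P_{\operatorname{Fix}(S)}v)/\psi$ for all such mappings and data;*

(c) *$\|x_n-Sx_n\|=O(\gamma_n)$ for every linear nonexpansive mapping $S$ on $\ell^2$ and every $x_{-1}=x_0=v$;*

(d) *$\sup_{n\ge2}(1-\Omega-n\gamma_n)\log n<\infty$.*

*If $(\theta,\phi)\ne(0,0)$, then (a) says exactly that (H2) holds for all mappings and data.*

*Proof* By Lemma 3, (d) is equivalent to $\rho_n=O(\gamma_n)$. So (d) implies (a) by Theorem 1. Next, (a) implies (b) by (18), and (b) implies (c). Finally, if (d) fails, then $\liminf\gamma_n/\rho_n=0$. Part 2 of Theorem 2, with $t_n=\gamma_n$, shows that (c) fails. □

The most common weights give the following corollary.

**Corollary** *Assume (C1). Let $\gamma_n=a/(n+b)$ with $0<a<b$, and put $\alpha=a/(1-\Omega)$.*

1. *If $\alpha\ge1$, then (a) and (b) of Theorem 3 hold, and $\mathcal R_n\asymp1/n$ for large $n$.*
2. *If $\alpha<1$, then (a) fails and $\mathcal R_n\asymp n^{-(1+\alpha)/2}$ for large $n$. Every sequence in Theorem 1 satisfies*
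$$\|x_n-Sx_n\|=o\big(n^{-(1+\alpha)/2}\big),$$
*and this cannot be replaced by $O(t_n)$ for any positive sequence $t_n=o(n^{-(1+\alpha)/2})$.*

*Proof* Here $\beta_n=\alpha/(n+b-a)$. Hence $\Gamma_n\asymp n^\alpha$ and $\rho_n\asymp\max\{n^{-1},n^{-(1+\alpha)/2}\}$. Apply Theorems 1–3, noting that $\gamma_n=o(\rho_n)$ when $\alpha<1$. □

*Remark* Within the region (C1), the two inertial parameters affect the order of the rate only through $\Omega$. Their effect on this order is the same as that of multiplying the weights by about $1/(1-\Omega)$.

We close this section with two examples.

*Example 1* Take $k=0$, $\theta=\frac15$, $\phi=\frac25$ and $\psi=\frac12$, the values in [8, Example 1]. Then $\Omega=\frac3{10}$, and (C1) reads $0.9<1.3$ and $0.37<0.49$.

For $\gamma_n=\frac{7}{10(n+1)}$, condition (H2) holds for every nonexpansive mapping with a fixed point, and $n(x_n-Sx_n)\to\frac75(v-q)$. With the same $\psi$ and $\gamma_n$ but no inertia, the worst-case residual has order $n^{-17/20}$. If the inertia is kept and $\gamma_n=\frac1{2(n+1)}$, the worst-case residual has order $n^{-6/7}$, and (H2) fails for a linear mapping on $\ell^2$.

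*Example 2* Assume (C1). For $p>0$, let

$$\gamma_n=\frac{1-\Omega}{(n+3)\big(1+\log^{-p}(n+3)\big)}.$$

These weights satisfy (C2), and $n\gamma_n\to1-\Omega$ for every $p$. Since $1-\Omega-n\gamma_n\asymp\log^{-p}n$, statement (a) of Theorem 3 holds if and only if $p\ge1$.

The case $p=1$ shows the role of the Mann step. Let $\theta=\phi=0$, so that $\Gamma_n\asymp n/\log n$. For every $\psi<1-k$, all increments are $o(1/n)$. For the plain Halpern algorithm, which has $\psi=1$, the choice $S=-I$, $v=0$, $x_0=1$ on $\mathbb R$ gives $x_n=(-1)^n/\Gamma_n$. Its increments have order $(\log n)/n$.

## 5 Conclusions

For constant parameters satisfying (C1) and weights satisfying (C2), we found the exact order $\rho_n$ of the worst-case residual of the general inertial Mann–Halpern algorithm. We also showed that the increment condition behind (H2) holds for all mappings and data precisely when $n\gamma_n\ge1-\Omega-O(1/\log n)$. In that range the residual equals $\gamma_n(v-q)/\psi+o(\gamma_n)$. Outside it, a linear mapping on $\ell^2$ violates the condition, although the algorithm still converges strongly. Variable inertial parameters, the boundary of the region (C1), and weights not satisfying (C2) are not covered by these results.

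## References

1. Baillon, J.B., Bruck, R.E., Reich, S.: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J. Math. **4**, 1–9 (1978)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
3. Boţ, R.I., Nguyen, D.-K.: Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals. arXiv:2406.00852
4. Cheval, H., Kohlenbach, U., Leuştean, L.: On modified Halpern and Tikhonov–Mann iterations. J. Optim. Theory Appl. **197**, 233–251 (2023)
5. Cortild, D., Peypouquet, J.: Krasnoselskii–Mann iterations: inertia, perturbations and approximation. J. Optim. Theory Appl. (2025). https://doi.org/10.1007/s10957-024-02600-5
6. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer, Cham (2016)
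7. Dong, Q.L., Cho, Y.J., Rassias, T.M.: General inertial Mann algorithms and their convergence analysis for nonexpansive mappings. In: Applications of Nonlinear Analysis, pp. 175–191. Springer, Cham (2018)
8. Gebregiorgis, S., Kumam, P.: Convergence results on the general inertial Mann–Halpern and general inertial Mann algorithms. Fixed Point Theory Algorithms Sci. Eng. **2023**, 18 (2023)
9. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
10. He, J., Dong, Q.L.: Convergence rate of the Halpern iterations with possibly distinct anchor and initial guess. arXiv:2606.05630
11. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
12. Maingé, P.E.: Convergence theorems for inertial KM-type algorithms. J. Comput. Appl. Math. **219**, 223–236 (2008)
13. Mann, W.R.: Mean value methods in iteration. Proc. Am. Math. Soc. **4**, 506–510 (1953)
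14. Marino, G., Xu, H.K.: Explicit hierarchical fixed point approach to variational inequalities. J. Optim. Theory Appl. **149**, 61–78 (2011)
15. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
16. Suh, J.J., Park, J., Ryu, E.K.: Continuous-time analysis of anchor acceleration. In: Advances in Neural Information Processing Systems 36 (2023). arXiv:2304.00771
17. Tan, B., Zhou, Z., Li, S.: Strong convergence of modified inertial Mann algorithms for nonexpansive mappings. arXiv:2001.07346
18. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
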